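# Hidden Variables and the Sample Size of Greedy Equivalence Search: A Dichotomy for Binary Networks with Random Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when the large-sample guarantee for greedy equivalence search (GES) takes effect at a sample size that does not depend on the number of hidden variables. We use the BIC score and consider binary generative networks with bounded in-degree and a fixed number of observed and selection variables. Each row of each table has a favored state, whose probability is drawn independently from a bounded density. The answer depends only on the mean of this density. If the mean is $1/2$, the composition property holds in a quantitative form, and with high probability GES finds an approximately inclusion-optimal model at a polynomial rate that is uniform over hidden structures. For every other mean, there is a structure with four observed variables, at most $N$ hidden variables and suitably chosen favored states on which GES needs $\exp(\Omega(\sqrt N))$ samples. The observed distribution is almost surely perfect with respect to a DAG, and exhaustive search identifies that DAG with high probability from a constant number of samples. Nearly exact violations of composition can therefore arise without any tuning of the numerical parameters.

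## 1 Introduction

Greedy search is a standard way to learn a Bayesian network from data. Meek (1997) and Chickering (2002) show that GES identifies the generative model in the large-sample limit, provided that the distribution is perfect with respect to a DAG over the observed variables. Chickering and Meek (2002) replace this requirement with the *composition property*: a variable that depends on a set depends on some single member of it. Under composition, GES finds an inclusion-optimal model. Their main argument for the assumption is that a generative graph passes it on to the observed variables, whatever hidden variables the graph contains.

Chickering and Meek test their result on networks with randomly drawn tables, and they close by asking how many samples GES needs. Existing results do not answer this question. Nandy, Hauser and Maathuis (2018) obtain high-dimensional guarantees by assuming that nonzero partial correlations are not too small. Robins, Scheines, Spirtes and Wasserman (2003) rule out uniformly consistent causal discovery, but they use parameters tuned toward a cancellation, and exact cancellations have probability zero (Meek, 1995). Uhler, Raskutti, Bühlmann and Yu (2013) show that *some* partial correlation is likely to be small in a large random Gaussian network. This does not concern composition, which every Gaussian distribution satisfies. Indeed, Kalai, Samorodnitsky and Teng (2009) show that randomly perturbing a product distribution exposes parity-like dependencies to greedy algorithms. One might thus expect random parameters to protect GES.

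In this paper, we show that for binary networks this expectation is correct exactly when the prior on the tables is *unbiased*, meaning that it has mean $1/2$. A long hidden chain can make a dependence too weak for any algorithm to detect, so we ask only that the learned model be approximately optimal. With the in-degree and the number of observed and selection variables held fixed, we prove the following.

1. For an unbiased prior, GES returns from $m$ samples a model within Kullback–Leibler divergence $O(m^{-a})$ of the truth, all of whose sub-models fit strictly worse. The failure probability is $O(m^{-a})$. The exponent $a>0$ and the constants do not depend on the hidden structure (Theorem 7).
2. For every biased prior, no such bound exists once the in-degree is a large enough constant. There are structures and favored states for which GES returns the empty graph until $m=\exp(\Omega(\sqrt N))$, although the four observed variables are strongly dependent and exhaustive search succeeds with constant $m$ (Theorem 11).

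The second result applies to the Dirichlet prior that Chickering and Meek use for binary variables. The construction behind it also gives a computational obstacle for algorithms other than GES, and it can make exhaustive search reverse a strong causal effect.

Two of our tools come from other areas. The first result uses a two-copy calculation like that of Derrida and Pomeau (1986) for random Boolean networks. The second uses the fault-tolerant circuits of von Neumann (1956), with expander-based error correction as in Pippenger (1985), and a Peierls-type count of clusters of faults. We need more from these circuits than reliability: they must run on random tables, and their errors must reveal almost nothing about their inputs.

The paper is organized as follows. In Section 2, we give notation and the earlier results that we use. In Section 3, we prove the dichotomy. In Section 4, we draw consequences for simulation, computation and causal discovery. In Section 5, we discuss limitations and open problems.

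## 2 Background

We write variables in upper case, sets of variables in bold face and graphs in calligraphic letters. All variables take values in $\{0,1\}$, and logarithms are natural.

### 2.1 Directed Graphical Models

A DAG $\mathcal M$ *includes* a distribution that factors according to it. The distribution is *perfect* with respect to $\mathcal M$ if its independencies are exactly the d-separations of $\mathcal M$. We write $\mathcal M'\le\mathcal M$ if $\mathcal M$ includes every distribution that $\mathcal M'$ does, and $\mathcal M'<\mathcal M$ if in addition the two are not equivalent. We use three known facts.

- **(F1)** If $\mathcal M'<\mathcal M$, then $\mathcal M'\le\mathcal M''$ for some $\mathcal M''$ obtained by deleting one edge from a DAG equivalent to $\mathcal M$ (Chickering, 2002).
- **(F2)** $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ if and only if it separates them in the moral graph of the ancestors of $\mathbf X\cup\mathbf Y\cup\mathbf Z$ (Lauritzen, Dawid, Larsen and Leimer, 1990).
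- **(F3)** If $X$ and $Y$ are d-connected given $\mathbf Z$, then some choice of binary tables makes them dependent given $\mathbf Z$ (Meek, 1995).

### 2.2 Random Tables

The generative DAG $\mathcal G$ has observed variables $\mathbf O$, hidden variables $\mathbf H$ and selection variables $\mathbf S$. A *row* is a node together with a configuration of its parents.

**Definition (Design).** *A design is a generative DAG together with a favored state for each row. It is an $(n,d)$-design if $|\mathbf O\cup\mathbf S|\le n$ and every node has at most $d$ parents.*

The *prior* is a density $\pi$ on $(0,1)$, bounded by a constant $B$. For each row, the probability $\theta$ of the favored state is drawn independently from $\pi$. We put
$$\mu=E\,\theta,\qquad \rho=E\,[\theta^2+(1-\theta)^2]<1 .$$
The prior is *unbiased* if $\mu=1/2$ and *biased* otherwise.

The tables define a joint distribution $q$. The data are $m$ independent records from $p(\mathbf O)=q(\mathbf O\mid\mathbf S=\mathbf 1)$, and $\hat p$ is their empirical distribution. Unless we say otherwise, probabilities are over both the tables and the data.

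### 2.3 Approximate Optimality

Let $I(\cdot\,;\cdot\mid\cdot)$ denote conditional mutual information under $p$. The *misfit* $\Delta_p(\mathcal M)$ is the minimum of $KL(p\,\|\,p')$ over distributions $p'$ included in $\mathcal M$. If $\mathbf{Pa}_i$ and $\mathbf{Pre}_i$ are the parents of $X_i$ and its predecessors in a topological order, then
$$\Delta_p(\mathcal M)=\sum_i I(X_i;\mathbf{Pre}_i\setminus\mathbf{Pa}_i\mid\mathbf{Pa}_i).\tag{1}$$
Adding an edge $Y\to X_i$ lowers the misfit by $I(X_i;Y\mid\mathbf{Pa}_i)$, which we call the *information* of the edge.

**Definition (Approximate Inclusion Optimality).** *A model $\mathcal M$ is $\varepsilon$-inclusion optimal if $\Delta_p(\mathcal M)\le\varepsilon$ and $\Delta_p(\mathcal M')>\Delta_p(\mathcal M)$ for every $\mathcal M'<\mathcal M$.*

For $\varepsilon=0$ this is the inclusion optimality of Chickering and Meek. Because $x\log x$ is Hölder continuous with exponent $1/2$ on $[0,1]$, we have one further fact.

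- **(F4)** For distributions on at most $n$ variables, replacing $p$ by $p'$ changes any misfit or conditional mutual information by at most $C_n\|p-p'\|_1^{1/2}$.

### 2.4 Greedy Equivalence Search

Up to a term that does not depend on the model, the BIC score is
$$-m\,\Delta_{\hat p}(\mathcal M)-\tfrac12\dim(\mathcal M)\log m,\qquad \dim(\mathcal M)=\sum_i2^{|\mathbf{Pa}_i|}.$$
A forward move adds an edge to some DAG in the current equivalence class, and a backward move deletes one. GES starts from the empty graph and takes the best forward move for as long as the score strictly increases. It then does the same with backward moves. Unrestricted GES (UGES) also starts from the empty graph, but considers both kinds of move at every step.

We call the data *typical* for $p$ if $m\,KL(\hat p\,\|\,p)<\frac12\log m$.

**Lemma 1** *Let $p$ be any distribution on at most $n$ variables. The data are typical with probability at least $1-2^{n+1}m^{-1/2^{n+1}}$. If they are typical and $m\ge m_0(n)$, then adding an edge of information zero strictly lowers the score, and adding an edge of information greater than $m^{-1/5}$ strictly raises it.*

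**Proof:** Write $KL(\hat p\,\|\,p)=\sum_x[\hat p_x\log(\hat p_x/p_x)-\hat p_x+p_x]$. Each term is at most the divergence between the Bernoulli distributions with means $\hat p_x$ and $p_x$. By Chernoff's bound, that divergence is at least $t/m$ with probability at most $2e^{-t}$. Taking $t=2^{-(n+1)}\log m$ proves the first claim.

Adding a parent to a node with parent set $\mathbf Z$ changes the score by $m\hat I-2^{|\mathbf Z|-1}\log m$, where $\hat I$ is the empirical information of the edge. If the true information $I$ is zero, then $\hat I\le KL(\hat p\,\|\,p)$, so the change is negative. In general, Pinsker's inequality and (F4) give $|\hat I-I|\le C_n(\log m/m)^{1/4}$. So the change is positive when $I>m^{-1/5}$ and $m$ is large. $\square$

## 3 Results

In Sections 3.1 and 3.2, the letters $C$, $c$ and $a$ denote positive constants that depend only on $n$, $d$ and $\pi$. Their values may change from one statement to the next.

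### 3.1 Short Paths Give Strong Dependence

Chickering and Meek derive composition from the fact that dependence is carried by paths. We make their argument quantitative by measuring the size of these paths.

**Definition (Connection Size).** *For disjoint $\{X\},\{Y\},\mathbf Z\subseteq\mathbf O$, let $\ell(X,Y\mid\mathbf Z)$ be the smallest size of a node set $\mathbf U$, containing $X$ and $Y$, such that $X$ and $Y$ are d-connected in the induced subgraph $\mathcal G[\mathbf U]$ given $(\mathbf Z\cup\mathbf S)\cap\mathbf U$. For a set $\mathbf Y$, let $\ell(X,\mathbf Y\mid\mathbf Z)=\min_{Y\in\mathbf Y}\ell(X,Y\mid\mathbf Z)$.*

The connection size is infinite exactly when $\mathbf Z\cup\mathbf S$ d-separates $X$ from $\mathbf Y$. In that case $I(X;\mathbf Y\mid\mathbf Z)=0$.

**Lemma 2** *Let $f$ be a polynomial of degree at most two in each of $M$ variables, and draw these variables independently from $\pi$. For every $\theta^*\in[0,1]^M$,*
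$$E\,|f(\theta)|^{-1/4}\le(4B)^M\,|f(\theta^*)|^{-1/4}.$$

**Proof:** Let $M=1$ and $f(\theta^*)\ne0$. For a complex root $z$ of $f$, let $z'$ be the nearest point of $[0,1]$. Then
$$\frac{|\theta^*-z|}{|\theta-z|}\le1+\frac1{|\theta-z'|}\le\frac2{|\theta-z'|}.$$
There are at most two roots, so the Cauchy–Schwarz inequality gives
$$E\,|f(\theta^*)/f(\theta)|^{1/4}\le B\max_{z'}\int_0^1\Big(\frac2{|t-z'|}\Big)^{1/2}dt=4B.$$
For general $M$, replace the coordinates of $\theta$ by those of $\theta^*$ one at a time. $\square$

**Theorem 3** *For any prior and any $(n,d)$-design, if $\ell=\ell(X,Y\mid\mathbf Z)$ is finite, then for all $t>0$,*
$$\Pr[\,I(X;Y\mid\mathbf Z)\le t\,]\le e^{C\ell}\,t^{1/8}.$$

**Proof:** Let $q_{xy}=q(X=x,Y=y,\mathbf Z=\mathbf 1,\mathbf S=\mathbf 1)$ and $f=q_{00}q_{11}-q_{01}q_{10}$. Put $r=q(\mathbf Z=\mathbf 1,\mathbf S=\mathbf 1)$. The covariance of $X$ and $Y$ given this event is $f/r^2$, and $p(\mathbf Z=\mathbf 1)\ge r$. By Pinsker's inequality, $I(X;Y\mid\mathbf Z)\ge r(f/r^2)^2\ge f^2$.

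Let $\mathbf U$ attain $\ell$, and fix the tables of all nodes outside $\mathbf U\cup\mathbf Z\cup\mathbf S$. Then $f$ is a polynomial of degree at most two in each of the remaining $M\le2^d(\ell+n)$ parameters.

Let $f_{\mathbf U}$ be the corresponding polynomial for the network $\mathcal G[\mathbf U]$. It is not identically zero, by (F3) and a relabeling of the states of the conditioning variables. It is therefore nonzero at some point with coordinates in $\{0,\frac12,1\}$. Its coefficients are integers, so its absolute value there is at least $4^{-M}$.

Give the nodes of $\mathbf U$ these tables, ignoring their parents outside $\mathbf U$, and make the nodes of $(\mathbf Z\cup\mathbf S)\setminus\mathbf U$ equal to one with certainty. This defines a point $\theta^*$ with $|f(\theta^*)|\ge4^{-M}$, whatever the fixed tables are. Lemma 2 gives $E\,I(X;Y\mid\mathbf Z)^{-1/8}\le(6B)^M$, and Markov's inequality completes the proof. $\square$

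### 3.2 Unbiased Priors

We now prove a converse for unbiased priors: long paths carry little dependence, however many of them there are. Fix $X$, $\mathbf Y$ and $\mathbf Z$, and put $\mathbf K=\{X\}\cup\mathbf Y\cup\mathbf Z\cup\mathbf S$. Given an integer $R\ge1$, call a node *near* if it has a directed path to $\mathbf K$ with fewer than $R$ edges, and *far* otherwise. Let $\mathcal G_R$ be $\mathcal G$ with all edges into far nodes deleted.

**Lemma 4** *If $X$ and $\mathbf Y$ are d-connected in $\mathcal G_R$ given $\mathbf Z\cup\mathbf S$, then $\ell(X,\mathbf Y\mid\mathbf Z)\le2n^2R$.*

**Proof:** For $W\in\mathbf K$, let $\mathbf N_W$ consist of $W$ and the nodes that have a directed path to $W$ with at most $R$ edges and no interior node in $\mathbf K$. Each near node lies, with all of its parents, in some $\mathbf N_W$. By (F2), there is therefore a sequence $X=U_0,U_1,\dots,U_j\in\mathbf Y$ that avoids $\mathbf Z\cup\mathbf S$ and has $U_{i-1},U_i\in\mathbf N_{W_i}$ for some $W_i\in\mathbf K$. By dropping terms we may assume that $W_i\ne W_{i+1}$.

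For each pair $W\ne W'$ such that $\mathbf N_W\cap\mathbf N_{W'}$ has a node outside $\mathbf Z\cup\mathbf S$, fix one such node. Replace each interior $U_i$ by the node fixed for $W_i,W_{i+1}$. At most $n(n-1)+2$ distinct memberships $U\in\mathbf N_W$ are now in use. Let $\mathbf U$ consist of $\mathbf K$ and one witnessing path for each of them, so that $|\mathbf U|\le2n^2R$.

Every node of $\mathcal G[\mathbf U]$ is an ancestor of $\mathbf K$ in that graph. In its moral graph, $U_{i-1}$ and $U_i$ are joined by their two paths to $W_i$. If $W_i\in\mathbf Z\cup\mathbf S$, we can bypass $W_i$, because the nodes that precede it on these paths are equal or are co-parents. By (F2), $X$ is d-connected in $\mathcal G[\mathbf U]$ to $\mathbf Y$, and hence to some member of $\mathbf Y$. $\square$

**Theorem 5** *For an unbiased prior and any $(n,d)$-design,*
$$E\,I(X;\mathbf Y\mid\mathbf Z)\le C\,e^{-c\,\ell(X,\mathbf Y\mid\mathbf Z)}.$$

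**Proof:** We may assume that $2n^2<\ell<\infty$. Let $R$ be the largest integer with $2n^2R<\ell$, and let $\bar q$ be the distribution obtained by setting every parameter of every far node to $1/2$. It factors according to $\mathcal G_R$, so by Lemma 4 it makes $X$ and $\mathbf Y$ independent given $\mathbf Z\cup\mathbf S$. We show that $q$ and $\bar q$ are close on $\mathbf K$.

Fix a configuration $\mathbf k$ of $\mathbf K$. The probability $q(\mathbf k)$ is affine in each parameter and $\mu=1/2$, so $\bar q(\mathbf k)$ is its conditional expectation given the near tables. Thus
$$E\,[q(\mathbf k)-\bar q(\mathbf k)]^2=E\,q(\mathbf k)^2-E\,\bar q(\mathbf k)^2.\tag{2}$$
Modify the network so that the children of nodes in $\mathbf K$ read the values in $\mathbf k$ instead of the values actually produced. The probability that $\mathbf K$ produces $\mathbf k$ is still $q(\mathbf k)$. Hence $E\,q(\mathbf k)^2$ is the probability that two runs of the modified network, with the same random tables, both produce $\mathbf k$.

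Generate the two runs in topological order. If the parents of a node outside $\mathbf K$ agree in the two runs, the node uses the same row twice. It then takes each of the pairs $(0,0)$ and $(1,1)$ with probability $\rho/2$, and each other pair with probability $(1-\rho)/2$. Otherwise it uses two independent rows, and its two values are independent fair bits.

Equivalently, the first run consists of independent fair bits, and each node independently receives one of three labels:

- *same*, with probability $1/2$: the runs agree at this node;
- *differ*, with probability $1-\rho$: they disagree;
- *ask*, with probability $\rho-1/2$: they agree if and only if they agree at all parents outside $\mathbf K$.

Reveal the labels of $\mathbf K$, and whenever an *ask* appears, reveal the labels of that node's parents. The runs agree on $\mathbf K$ exactly when no revealed label is *differ*.

The same description holds for $\bar q$, except that an *ask* at a far node acts as *differ*. So (2) is $2^{-|\mathbf K|}$ times the probability that a far *ask* is revealed and no *differ* is. On that event more than $R$ labels are revealed and none of the first $R$ is *differ*, so its probability is at most $\rho^R$. Summing over $\mathbf k$, the $\ell_1$ distance $D$ between the marginals of $q$ and $\bar q$ on $\mathbf K$ satisfies $E\,D^2\le2^n\rho^R$.

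After conditioning on $\mathbf S=\mathbf 1$, the distance is at most $2D/r$, where $r=q(\mathbf S=\mathbf 1)$. By (F4), $I=I(X;\mathbf Y\mid\mathbf Z)$ is at most $C(D/r)^{1/2}$. Some choice of the tables of $\mathbf S$ makes $r=1$, so Lemma 2 gives $E\,r^{-1/4}\le C$. Because $I\le1$,
$$E\,I\le E\,I^{1/4}\le C\,(E\,D^{1/4})^{1/2}\,(E\,r^{-1/4})^{1/2}\le C\rho^{R/16}.\qquad\square$$

Theorems 3 and 5 together give a form of composition that does not mention the graph.

**Corollary 6** *For an unbiased prior, any $(n,d)$-design and any $t\in(0,1)$,*
$$\Pr\Big[\max_{Y\in\mathbf Y}I(X;Y\mid\mathbf Z)\le t\ \text{ and }\ I(X;\mathbf Y\mid\mathbf Z)>t^a\Big]\le Ct^a.$$

**Proof:** Let $\ell=\ell(X,\mathbf Y\mid\mathbf Z)$, and let $C_1$ and $c_1$ be the constants in the exponents of Theorems 3 and 5. If $e^{C_1\ell}\le t^{-1/16}$, the first event has probability at most $t^{1/16}$. Otherwise $E\,I(X;\mathbf Y\mid\mathbf Z)\le Ct^{c_1/(16C_1)}$, and we apply Markov's inequality to the second event. In both cases $a=\min\{1/16,\,c_1/(32C_1)\}$ suffices. $\square$

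**Theorem 7** *Run GES or UGES with the BIC score on $m$ records from an $(n,d)$-design.*

1. *If the prior is unbiased, the result is $Cm^{-a}$-inclusion optimal with probability at least $1-Cm^{-a}$.*
2. *For any prior, the result is inclusion optimal with probability at least $1-e^{C\ell^*}m^{-a}$, where $\ell^*\ge2$ is any upper bound on the finite connection sizes.*

**Proof:** Put $t=m^{-1/5}$. By Lemma 1, and by enlarging $C$, we may assume that $m$ is large and the data are typical. Let $\mathcal M$ be the result. No backward move improves its score, so every such move deletes an edge of positive information. By (F1), every $\mathcal M'<\mathcal M$ has strictly larger misfit.

Let $\mathcal M_1$ be a DAG reached at the end of the forward phase; for UGES, take $\mathcal M_1=\mathcal M$. By Lemma 1, in $\mathcal M_1$ we have $I(X_i;Y\mid\mathbf{Pa}_i)\le t$ for all $Y\in\mathbf{Pre}_i\setminus\mathbf{Pa}_i$. Fewer than $n^2$ backward moves follow, and each deletes an edge of information at most $t$.

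For the first claim, apply Corollary 6 to all triples $(X,\mathbf Y,\mathbf Z)$, of which there are at most $n3^n$. Outside an event of probability $Ct^a$, Equation 1 gives $\Delta_p(\mathcal M)\le nt^a+n^2t$.

For the second claim, apply Theorem 3 to all triples $(X,Y,\mathbf Z)$. Outside an event of probability $e^{C\ell^*}t^{1/8}$, information at most $t$ implies d-separation given $\mathbf Z\cup\mathbf S$. Then $\Delta_p(\mathcal M_1)=0$, and the backward moves keep the misfit at zero. $\square$

### 3.3 Biased Priors

We now show that, under any biased prior, hidden variables can carry out an arbitrary computation almost exactly. Exchanging favored and unfavored states if necessary, we assume that $\sigma=\mu-1/2$ is positive.

A *cell* is a set of $\kappa$ nodes, and its *value* is their majority. A *unit* computes a Boolean function $g$ of at most $33\kappa$ input nodes in two stages. First come $\kappa'$ middle nodes, each of which has all the inputs as parents and favors $g(x)$ at input $x$. Then comes an output cell, each of whose nodes has the middle nodes as parents and favors their majority. Both $\kappa$ and $\kappa'$ are odd, and the middle nodes have no other children.

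Given the tables, let $Q(x,y)$ be the probability of output $y$ at input $x$. For $\xi\in\{0,1\}^\kappa$ and a bit $b$, let $\xi\oplus b$ be $\xi$ with $b$ added to every coordinate modulo two. Define
$$w(\xi)=\min_x\,Q(x,\ \xi\oplus g(x))$$
if $\xi$ has majority zero, and $w(\xi)=0$ otherwise. Let $\nu$ be the distribution of $\kappa$ independent bits, each equal to zero with probability $\mu$.

**Lemma 8** *For every $\gamma>0$ there are $\kappa$ and $\kappa'$ such that every unit satisfies $E\sum_\xi|w(\xi)-\nu(\xi)|\le\gamma$.*

**Proof:** Choose $\kappa$ so that majority one has probability at most $\gamma/2$ under $\nu$. Fix $x$ and $y$, and write $Q(x,y)=\sum_hQ_1(h)Q_2(h,y)$, where $h$ ranges over the states of the middle nodes.

Different values of $h$ use different rows. The variables $Q_2(h,y)$ are therefore independent of each other and of $Q_1$, with means $\nu(y\oplus\mathrm{maj}(h))$. Replacing them by their means causes a mean squared error of at most $E\sum_hQ_1(h)^2=\rho^{\kappa'}$. Moreover, the expected $Q_1$-probability that $\mathrm{maj}(h)\ne g(x)$ is $\Pr[\mathrm{Bin}(\kappa',\mu)<\kappa'/2]$.

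Hence $E\,|Q(x,y)-\nu(y\oplus g(x))|\to0$ as $\kappa'\to\infty$, uniformly in $g$, $x$ and $y$. There are at most $2^{34\kappa}$ pairs $(x,y)$, so the lemma follows. $\square$

Given its tables, a unit can thus be run from a random *seed* that does not depend on its input. With probability $w(\xi)$ it is *sound* with pattern $\xi$, and it outputs $\xi\oplus g(x)$, a cell of value $g(x)$. With the remaining probability it is *faulty*, and it applies a random function whose value at each $x$ is drawn from the remaining mass of $Q(x,\cdot)$. After averaging over the tables, units are faulty independently, each with probability at most $\gamma$.

The next lemma is a standard expansion estimate.

**Lemma 9** *For every $T$ there are $T$ lists, each of 33 elements of $\{1,\dots,T\}$ with repetition allowed, such that every set of size $s\le T/16$ contains a majority of the entries of at most $s/4$ lists.*

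**Proof:** Choose all entries independently and uniformly. For $s\ge1$, put $x=s/T$ and $u=\lfloor s/4\rfloor+1$. The probability that some set of size $s$ violates the claim is at most
$$\binom Ts\binom Tu(2^{33}x^{17})^u\le\big[(e/x)^4\,(4e/x)\,2^{33}x^{17}\big]^u\le32^{-u}.$$
Each $u$ arises from at most four values of $s$, so the total is less than one. $\square$

A *circuit* is an acyclic arrangement of independent fair bits, Boolean gates with at most two inputs, and *output gates*. Its size is the total number of these. The $i$th output gate passes its input through a binary channel $\Lambda_i$ with independent noise. The result is the observed variable $X_i$, which may feed later gates. We write $p_\Lambda$ for the distribution of the observed variables, and we call $\sigma_i=\Lambda_i(1|1)-\Lambda_i(1|0)$ the *strength* of the channel.

**Theorem 10** *For every biased prior and every $\delta>0$ there are constants $d$, $C$ and $c>0$ with the following property. For every circuit of size $s$ and every integer $T\ge1$, there is a design with in-degree at most $d$, no selection variables and at most $CsT^2$ hidden variables, whose tables determine channels $\Lambda_i$ such that:*

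1. *$E\,\|p-p_\Lambda\|_1\le Cs\,e^{-cT}$. The same bound holds when an observed variable is set by intervention in both the network and the circuit.*
2. *The channels are independent and identically distributed, their law does not depend on the circuit, and $\Pr[\sigma_i\ge\sigma]\ge1-\delta$.*

**Proof:** We use the units of Lemma 8, with $\gamma\le2^{-512}$ to be chosen at the end.

*Construction.* A *bundle* is a list of $T$ cells, and a *layer* is a list of $T$ units that produces a bundle. In a *copy layer*, every unit copies the same single node. In a *gate layer*, unit $j$ applies a Boolean gate to the values of the $j$th cells of its input bundles. In a *restoring layer*, unit $j$ takes the majority of the values of the cells in list $j$ of Lemma 9.

We replace each Boolean gate by a gate layer followed by a restoring layer. We replace each fair bit by $T$ root nodes, each feeding a copy layer, and combine them by $T-1$ exclusive-or gates.

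We replace each output gate by a *module* of $T$ consecutive restoring layers. The first unit of the last layer is the *final unit*, and the first node of its output cell is $X_i$. If $X_i$ is used later, it feeds a copy layer. All other nodes are hidden. There are $O(sT)$ layers, and the in-degree is at most $\max(33\kappa,\kappa')$.

*Unlikely fault patterns.* A layer has more than $T/256$ faulty units with probability at most $\lambda^T$, where $\lambda=2\gamma^{1/256}\le1/2$.

A *cluster* is a set of units of a module that contains the final unit, and in which every member reaches the final unit through members. It is *heavy* if at least half of its members are faulty. A cluster is determined by listing, in breadth-first order, which inputs of each member are members. There are therefore at most $2^{33u}$ clusters of size $u$, and a module has a heavy cluster of size at least $u_0$ with probability at most
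$$\sum_{u\ge u_0}2^{33u}\,2^u\,\gamma^{u/2}\le2\,(2^{34}\gamma^{1/2})^{u_0}.\tag{3}$$
Outside an event of probability $O(sT2^{-T})$, no layer has more than $T/256$ faults and no heavy cluster has size $T$ or more. We assume this in the next two steps.

*The computation is correct.* Each bundle has an intended bit, obtained by evaluating the gates on the actual values of the roots and the observed nodes. A cell is *wrong* if its value differs from that bit. We claim that every bundle entering a gate or a module has at most $T/64$ wrong cells.

A copy layer produces at most $T/256$ wrong cells. By induction, a gate layer produces at most $2T/64+T/256=9T/256$. By Lemma 9, the restoring layer that follows produces at most $9T/1024+T/256<T/64$. This proves the claim.

*A module depends only on the intended bit.* Suppose that a module receives a bundle with intended bit $b$. Its *clean run* uses the same seeds, but starts from the bundle in which every node equals $b$. Let $X_i^\circ(b)$ be the result of the clean run. We show that $X_i=X_i^\circ(b)$.

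Call the wrong incoming cells *bad*, and let $v$ be their number. Call a unit of the module, and its output cell, bad if the unit is faulty or a majority of its listed inputs are bad. By Lemma 9 and induction, each layer has at most $T/64$ bad units. A unit that is not bad outputs $\xi\oplus b$ in both runs, where $\xi$ is its pattern.

If the final unit is bad, let $\Gamma$ be the cluster of all bad units that reach it through bad units. A sound member of $\Gamma$ has a majority of its inputs in $\Gamma$ or among the wrong incoming cells. Applying Lemma 9 to each layer gives
$$\#\{\text{sound members of }\Gamma\}\le(v+|\Gamma|)/4.\tag{4}$$

Now suppose that the final unit has different outputs in the two runs. Any unit with different outputs is bad and has an input that differs. Tracing back through the $T$ layers shows that $|\Gamma|\ge T\ge v$. By (4), $\Gamma$ is heavy, contrary to our assumption. Hence $X_i=X_i^\circ(b)$.

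*The first claim.* Let $\Lambda_i(\cdot|b)$ be the distribution of $X_i^\circ(b)$ given the tables. The seeds of different modules are independent of each other and of the roots. We have therefore coupled the network to the circuit with these channels, except that each fair bit is replaced by the parity of $T$ roots. The expected $\ell_1$ distance of such a parity from a fair bit is $(E\,|2\theta-1|)^T$, and $E\,|2\theta-1|<1$. This proves the bound. An intervention only changes the value read by a copy layer, so the same coupling applies.

*The second claim.* Each $\Lambda_i$ is the same function of the tables of its own module. It remains to bound its strength.

Define bad units as before for the clean run, in which $v=0$. If the final unit is bad, then either some layer of the module has more than $T/256$ faults, or (4) gives a heavy cluster. By (3), this has probability at most $T\lambda^T+2^{35}\gamma^{1/2}\le\lambda+2^{35}\gamma^{1/2}$. If the final unit is not bad, then $X_i^\circ(b)=b\oplus\xi_1$. Hence, for both values of $b$,
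$$\Lambda_i(b|b)\ \ge\ \mu-\sum_\xi|w(\xi)-\nu(\xi)|-\Pr[\text{final unit is bad}\mid\text{tables}],$$
where $w$ belongs to the final unit. The expectation of the two subtracted terms tends to zero with $\gamma$, uniformly in $T$. For small $\gamma$, their sum is at most $\sigma/2$ with probability at least $1-\delta$. In that case $\sigma_i\ge2\mu-\sigma-1=\sigma$. $\square$

Independent channels preserve marginal independence. A circuit whose outputs are pairwise independent therefore gives a network that has almost the same property, although its tables are random.

**Theorem 11** *For every biased prior and every $\delta>0$ there are constants $d$, $m_0$ and $c>0$ with the following property. For all large $N$ there is a $(4,d)$-design, with at most $N$ hidden variables and no selection variables, such that:*

1. *Almost surely, $p$ is perfect with respect to the DAG $\mathcal M^*$ with edges $X_1\to X_4$, $X_2\to X_4$ and $X_3\to X_4$. In particular, $p$ satisfies composition.*
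2. *For each $m\ge m_0$, with probability at least $1-\delta$, $\mathcal M^*$ is the unique maximizer of the BIC score.*
3. *For each $m$ with $m_0\le m\le e^{c\sqrt N}$, with probability at least $1-\delta$, both GES and UGES return the empty graph, and its misfit is at least $c$.*

**Proof:** Take fair bits $A_1,A_2,A_3$. For $i\le3$, let the $i$th output gate receive $A_i$, and let the fourth receive the indicator of $A_1=A_2=A_3$. Apply Theorem 10 with $\delta/8$ in place of $\delta$ and with $T$ proportional to $\sqrt N$. All four strengths are at least $\sigma$ with probability at least $1-\delta/2$.

The nodes $X_1,X_2,X_3$ have disjoint sets of ancestors, so $\mathcal M^*$ includes $p$. The observed nodes have no children, and each of the first three shares a hidden ancestor with $X_4$. Every d-connection of $\mathcal M^*$ therefore holds in the generative graph. Letting $t\to0$ in Theorem 3 proves the first claim.

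Suppose that all strengths are at least $\sigma$. Under $p_\Lambda$, the variables $X_1,X_2,X_3$ are independent, and
$$p_\Lambda(X_4=1\mid x_1,x_2,x_3)=\Lambda_4(1|0)+\frac{\sigma_4}4\Big(1+\sum_{i<j\le3}\phi_i(x_i)\phi_j(x_j)\Big).$$
Here $\phi_i(x)=E[(-1)^{A_i}\mid X_i=x]$ is nonconstant and has mean zero. Thus the four variables are pairwise independent, while no three that contain $X_4$ are mutually independent.

For fixed $x_3$, regard the displayed probability as a matrix $P$ indexed by $x_1,x_2$. Its mixed difference $P_{00}+P_{11}-P_{01}-P_{10}$ is nonzero, so $X_4$ depends on $X_1$ given $X_2,X_3$. The mixed difference also equals $\det P-\det(\mathbf 1-P)$, where $\mathbf 1$ is the all-ones matrix. One of these determinants is thus nonzero, and $X_1$ depends on $X_2$ given $X_3,X_4$. By symmetry, every pair is dependent given the other two variables.

In any DAG that includes $p_\Lambda$, a sink must therefore have three parents and eight parameters. If the DAG has at most 11 parameters, the other three nodes have no parents, so they are mutually independent and the sink is $X_4$. Hence $\mathcal M^*$ is the only DAG with at most 11 parameters that includes $p_\Lambda$. The channels of strength at least $\sigma$ form a compact set, so all other such DAGs have misfit at least $2c_0$ under $p_\Lambda$, for a constant $c_0>0$.

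For large $N$ and $m$, Theorem 10, Lemma 1 and (F4) give the following outside a further event of probability $\delta/4$. The data are typical for $p$, and all these other DAGs have misfit at least $c_0$ under both $p$ and $\hat p$. Typicality implies that the score of $\mathcal M^*$ exceeds $-6\log m$. A DAG with at least 12 parameters scores at most $-6\log m$, and every other competitor scores at most $-c_0m$. This proves the second claim.

Finally, $m$ records from $p$ can be coupled with $m$ records from $p_\Lambda$ so that they differ with probability at most $m\,E\|p-p_\Lambda\|_1$. For small enough $c\le c_0$, this tends to zero as $N$ grows, uniformly over $m\le e^{c\sqrt N}$. When the data are typical for $p_\Lambda$, Lemma 1 and pairwise independence show that every move from the empty graph lowers the score. The empty graph is one of the DAGs with misfit at least $c_0$, so the third claim follows. $\square$

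Every directed path in this design has $O(T)$ edges. Lemma 4, with $R$ larger than this length, shows that we may take $\ell^*=O(T)$. The exponential dependence on $\ell^*$ in Theorem 7 is therefore necessary, even on networks for which exhaustive search needs only constantly many samples.

## 4 Consequences

We report no simulations, but the dichotomy bears on how simulations should be read. For a binary variable, Chickering and Meek draw each row from a Dirichlet distribution with mean $(2/3,1/3)$, up to order, and equivalent sample size ten. This prior is biased, so Theorem 11 applies to it for suitable favored states. The uniform prior is unbiased. By Theorem 7, a benchmark with uniform tables and fixed $n$ and $d$ cannot display this failure, however many hidden variables it contains.

With four observed variables, exhaustive search is an easy remedy. The next result is evidence that no efficient remedy exists in general. In the *noisy $k$-parity problem*, each example consists of a uniform $A\in\{0,1\}^n$ and the parity of an unknown set $J$ of $k$ coordinates, flipped with probability $1/4$. The task is to find $J$. The best known algorithms take time $n^{\Omega(k)}$ (see Valiant, 2015).

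**Corollary 12** *Fix a biased prior, $k$ and $\delta>0$. For all large $n$ there are designs indexed by $J$, with constant in-degree, $n+1$ observed variables and $O(n^3)$ hidden variables, such that:*

1. *Almost surely, $p$ is perfect with respect to the DAG with edges $X_j\to X_{n+1}$ for $j\in J$.*
2. *Examining all $k$-subsets recovers $J$ from $O(\log n)$ records with probability at least $1-\delta$.*
3. *Any algorithm that recovers $J$ from $m=\mathrm{poly}(n)$ records also solves noisy $k$-parity from $m$ examples, with success probability smaller by $o(1)$. The reduction takes $O(mn^3)$ additional steps, counting a random draw as one step.*

**Proof:** Apply Theorem 10, with $T=n$ and with $\delta/(2k+2)$ in place of $\delta$, to the circuit that generates one example. The first claim follows as in Theorem 11.

Under $p_\Lambda$, consider the expected product of the centered variables $X_{n+1}$ and $X_j$, $j\in J'$, for a $k$-set $J'$. It is zero if $J'\ne J$. For $J'=J$ it has absolute value at least $\frac12(\sigma/2)^{k+1}$ when the $k+1$ relevant strengths are at least $\sigma$. Hoeffding's inequality and a union bound give the second claim.

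For the third claim, draw the tables of the $n+1$ modules once. This requires no knowledge of $J$. Pass each example through clean runs of these modules, using fresh seeds. The resulting records are drawn from $p_\Lambda$, and $m\,E\|p-p_\Lambda\|_1=o(1)$. $\square$

The construction can also mislead exhaustive search about the direction of an effect.

**Corollary 13** *For every biased prior and every $\delta>0$ there are $d$, $m_0$ and $c>0$ such that, for all large $N$, some $(3,d)$-design with at most $N$ hidden variables has the following property. For each $m$ with $m_0\le m\le e^{c\sqrt N}$, with probability at least $1-\delta$:*

1. *Setting $X_2$ to one rather than zero raises the probability of $X_3=1$ by at least $\sigma/3$.*
2. *GES, UGES and exhaustive BIC search all return $X_1\to X_2\leftarrow X_3$.*

**Proof:** Take fair bits $A_0,A_1,A_2,A_3$. The first output gate receives $A_1$. If $A_0=1$, the second receives $A_1$ and the third receives $A_3$. If $A_0=0$, the second receives $A_2$ and the third receives the observed value $X_2$. Suppose that all strengths are at least $\sigma$. In the circuit, the effect of setting $X_2$ is $\sigma_3/2$.

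Under $p_\Lambda$, the variable $X_1$ is independent of $(A_0,X_3)$, while $\mathrm{Cov}(X_1,X_2)=\sigma_1\sigma_2/8$ and $\mathrm{Cov}(X_2,X_3)=\sigma_3\mathrm{Var}(X_2)/2$ are positive. Because $X_2$ is binary, independence of $X_1$ and $X_3$ given $X_2$ would make $\mathrm{Cov}(X_1,X_3)$ positive. Either of the other two conditional independencies, combined with the independence of $X_1$ and $X_3$, would make one of the positive covariances zero. So $p_\Lambda$ is perfect with respect to the stated DAG.

By compactness, its nonzero edge informations are bounded below. For large $m$ and data typical for $p_\Lambda$, Lemma 1 then determines the sign of every move. The argument of Theorem 7 shows that the result of GES, and every local maximum of UGES, is inclusion optimal for $p_\Lambda$. Each is therefore the stated DAG, and so is the global maximum. Theorem 10 transfers both claims to the network, as in the proof of Theorem 11. $\square$

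## 5 Conclusion and Final Remarks

We have shown that, for binary networks with independently drawn rows, GES has a sample bound that is uniform over hidden structures for all $n$ and $d$ if and only if the prior is unbiased. Composition holds almost surely in both cases. With an unbiased prior, the strength of a dependence is governed by the size of its smallest connection, and composition survives at finite resolution. With a biased prior, hidden variables can keep a joint dependence strong while making every pairwise dependence exponentially weak. The fact that unfaithful parameters have measure zero is therefore not enough to make near-violations unlikely.

The results have limits. The exponent in Theorem 7 is small and deteriorates as $n$ and $d$ grow. The networks of Section 3.3 are deliberately constructed and their constants are very large, so they show what random parameters fail to exclude rather than what is common in applications.

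Several questions remain open. One is whether the positive result extends to unbounded in-degree or to unboundedly many selection variables. Another is whether $\exp(\Omega(\sqrt N))$ in Theorem 11 can be raised to match the bound $\exp(O(N))$ that follows from Theorem 7. It would also be useful to find conditions on the generative graph that restore Corollary 6 for biased priors.

## References

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

Chickering, D. M. and Meek, C. (2002). Finding optimal Bayesian networks. In *Proceedings of UAI*. arXiv:1301.0561.

Derrida, B. and Pomeau, Y. (1986). Random networks of automata: a simple annealed approximation. *Europhysics Letters*, 1:45–49.

Kalai, A. T., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. In *Proceedings of FOCS*.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20:491–505.

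Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI*.

Meek, C. (1997). *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University.

Nandy, P., Hauser, A. and Maathuis, M. H. (2018). High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics*, 46:3151–3183.

Pippenger, N. (1985). On networks of noisy gates. In *Proceedings of FOCS*.

Robins, J. M., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika*, 90:491–515.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41:436–463.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2).

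von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.
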